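# The Exact Price of an Unknown Covariance Matrix with Applications to High-Dimensional Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a high-dimensional mean are usually designed for Gaussian noise with identity covariance and then adapted to unknown covariance one statistic at a time. This paper adapts all of them at once and finds the exact cost. Suppose that $n$ Gaussian observations have an unknown covariance matrix $\Sigma\preceq I$. In every dimension, the whole power function of any test based on $m\le n/2$ observations with identity covariance can be reproduced within $\{8(n-1)\}^{-1/2}$. For every $m>n/2$ this fails completely, even when $\Sigma$ is diagonal and arbitrarily close to $I$. For an unknown linear mixture of $p$ independent variables with unknown sub-exponential laws, every sample-size factor above two suffices if $\log p=o(n)$. No constant factor suffices if $\log p/n\to\infty$. Applications are given to the one-sample and two-sample problems.

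**MR Subject Classification** 62H15, 62B15, 62C20

## 1 Introduction

Whitening is a basic step in multivariate inference. For Gaussian noise with known covariance, it reduces every question about a mean vector to the model $N(\theta,I_p)$, where much is known about optimal tests [1, 11, 12, 17, 18]. In this paper we ask how much of that theory survives when only an upper bound on the covariance is available and the dimension far exceeds the sample size. We show that every test survives if the sample size is doubled, and that the factor two cannot be lowered.

Existing work treats particular statistics or particular covariance structures. For sums of powers, unknown covariance is handled by U-statistics [2, 9, 16]. For maxima and thresholded sums, an estimated precision matrix is plugged in, under conditions on its rate of convergence [5, 8]. The joint law of the sum and the maximum is derived in [13] under restrictions on the correlations. Optimal sparse detection is studied in [10, 14, 19] for structured covariance matrices. Kock and Preinerstorfer [18, Remark 2.2] describe the passage from the ideal model to an estimated covariance as an informal principle, whose conditions depend on the case at hand.

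Our starting point is the paper of Chen, Liang and Feng [7]. They model the data as a linear mixture of independent variables and combine a sum-type test with a max-type test. They whiten the maximum but only rescale the sum, which is why their theory concerns a general quadratic form. There is a real obstacle to whitening both. If the precision matrix is $I$, the estimator $(1+p^{-1/4})I$ meets their rate condition, yet it shifts the standardized whitened sum by an amount of order $p^{1/4}$. One is led to ask which tests can be carried over to their model at all.

We obtain four main results.

1. For Gaussian data, an explicit construction reproduces the power function of an arbitrary ideal test from twice as many observations. The error bound is non-asymptotic and does not involve the dimension, the test or the mean.
2. The factor two is exact for each $n\ge2$. With any smaller factor, some problem that is almost error-free in the ideal model becomes impossible.
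3. The construction extends to the non-Gaussian model of [7], without estimating the mixing matrix or the component laws. It allows $\log p=o(n)$, and this order is essentially the largest possible.
4. For Gaussian data and additive statistics, such as threshold counts, the factor falls to $1+o(1)$ when $\log p=o(n)$. It stays above one when $\log p$ is of order $n$.

Cancelling real noise with imaginary noise is an idea from the measurement error literature [21]. In dimension one, the statistic (2.2) below is the unbiased estimator of [22]. Our second-moment calculation uses Bargmann's isometry [3]. The contributions here are the dimension-free comparison for arbitrary tests, its exact threshold, and its non-Gaussian version.

Section 2 states the general results. Section 3 applies them to mean testing, and Section 4 contains the proofs.

## 2 Reproducing Gaussian Power Functions under Unknown Covariance

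Throughout, $Z\sim N(0,I_p)$, $\mathrm i=\sqrt{-1}$ and $\operatorname{clip}(x)=\min\{1,\max(0,x)\}$.

**Definition 2.1.** For real $m>0$, the *ideal experiment of size $m$* consists of observing $\theta+Z$, where $\theta=\sqrt m\,\mu$. A *statistic* is a measurable function $\psi:\mathbb R^p\to\mathbb R$ with $E\psi(\theta+Z)^2<\infty$ for all $\theta$. A *test* is a statistic with values in $[0,1]$. The mean function of $\psi$, which for a test is its power function, is
$$u(\theta)=E\psi(\theta+Z)=E\big\{\psi(Z)e^{\theta^\top Z-\theta^\top\theta/2}\big\}.\tag{2.1}$$

The last expression extends $u$ to an entire function on $\mathbb C^p$. The actual observations satisfy the following conditions.

* **(C1)** $X_i=\mu+\Gamma\varepsilon_i$ for $1\le i\le n$, where $\Gamma$ is an unknown $p\times d$ matrix. The vectors $\varepsilon_i$ are i.i.d. Their coordinates are independent, with mean zero, variance one and fourth moment at most $K$.
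* **(C2)** $\Sigma=\Gamma\Gamma^\top\preceq I_p$.

Any known positive definite upper bound on $\Sigma$ reduces to (C2) by a linear transformation. An estimated bound is used in Section 3.

Consider Gaussian data first. Let $Y_0=\sqrt n\,\bar X$, and let $Y_1,\dots,Y_{n-1}$ be orthonormal contrasts of $X_1,\dots,X_n$. With $\omega$ uniform on the unit sphere of $\mathbb R^{n-1}$, define
$$T=E_\omega\,u\Big\{\sqrt{m/n}\,\Big(Y_0+\mathrm i\sum_{l=1}^{n-1}\omega_lY_l\Big)\Big\}.\tag{2.2}$$
This is real, since $\omega$ and $-\omega$ have the same law.

**Theorem 2.2.** *Suppose that (C1) and (C2) hold with Gaussian $\varepsilon_i$. Let $n\ge2$ and $m\le n/2$. For every statistic $\psi$ and every $\mu$,*
$$ET=u(\theta),\qquad \operatorname{var}T\le\tfrac12\operatorname{var}\psi(\theta+Z).\tag{2.3}$$
*If $\psi$ is a test, then*
$$\big|E\operatorname{clip}(T)-u(\theta)\big|\le\Big[\frac{u(\theta)\{1-u(\theta)\}}{2(n-1)}\Big]^{1/2}.\tag{2.4}$$
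*Moreover, $P(T>1/2)\le4u(\theta)$ and $P(T\le1/2)\le4\{1-u(\theta)\}$.*

The new test rejects with probability $\operatorname{clip}(T)$. As an example of (2.2), the statistic $\psi(z)=|z|^2-p$ has $u(\theta)=\theta^\top\theta$, and $T$ is then a multiple of the Bai–Saranadasa statistic [2].

For hypotheses $\mu\in\Theta_0$ and $\mu\in\Theta_1$, define the risk of a test as the larger of its two maximal error probabilities. Tossing a coin has risk $1/2$. Let $R_m^*$ be the minimax risk in the ideal experiment. Let $R_n$ be the minimax risk from $X_1,\dots,X_n$, with the maxima also taken over the nuisance parameters. For Gaussian data, Theorem 2.2 gives
$$R_n^*\le R_n\le\min\Big\{4R^*_{n/2},\ R^*_{n/2}+\frac1{\sqrt{8(n-1)}}\Big\}\tag{2.5}$$
for all $p$, $\Theta_0$ and $\Theta_1$. The next theorem shows that $n/2$ is the exact threshold.

**Theorem 2.3.** *Consider Gaussian data with diagonal $\Sigma\preceq I$.*

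*(i) Let $n\ge2$, $m>n/2$ and $\delta,\eta\in(0,1/2)$. There exist $p$, $\Theta_0$ and $\Theta_1$ such that $R_m^*\le\eta$ and $R_n\ge1/2-\eta$, even under the restriction $\Sigma\succeq(1-\delta)I$.*

*(ii) Let $p\to\infty$ with $\liminf(\log p)/n=c\in(0,\infty]$. Let $m=n/\kappa$, where $\kappa$ is fixed and*
$$0<\kappa<\kappa(c):=\sup_{0<t<1}(1+t)\Big\{1+\frac3{2c}\log(1-t^2)\Big\}.$$
*Then $R_m^*\to0$ and $R_n\to1/2$ for $\Theta_0=\{0\}$ and a suitable set $\Theta_1$ of sparse vectors. Here $\kappa(c)>1$ for all $c>0$, and $\kappa(\infty)=2$.*

By (i), knowing the variances to any fixed accuracy does not reduce the worst-case price. By (ii), the full price is already paid in sparse signal detection.

We turn to non-Gaussian data. The following condition contains both tail conditions of [7].

* **(C3)** Either (i) $E\exp(|\varepsilon_{1j}|/K)\le2$ for all $j$, and $\log d=o(n)$; or (ii) $E|\varepsilon_{1j}|^q\le K$ for all $j$, and $d\le Kn^\gamma$, where $\gamma>0$ and $q>2\gamma+2$ are fixed.

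Higher cumulants must now be cancelled along with the covariance. Fix $2<\kappa'<\kappa$. Lemma 4.2 constructs complex weights $w_1,\dots,w_n$ such that
$$\sum_iw_i=1,\quad \sum_iw_i^j=0\ \ (2\le j\le c_0n),\quad \sum_i|w_i|^2\le\frac{\kappa'}n,\quad \max_i|w_i|\le\frac{C_0}n,\tag{2.6}$$
where $c_0,C_0>0$ depend only on $\kappa'$. Draw independent uniform permutations $\pi_1,\dots,\pi_n$ of $\{1,\dots,n\}$, and put
$$\widetilde T=\frac1n\sum_{l=1}^n\operatorname{Re}u\Big(\sqrt m\sum_{i=1}^nw_{\pi_l(i)}X_i\Big).\tag{2.7}$$

**Theorem 2.4.** *(i) Suppose that (C1)–(C3) hold. Fix $\kappa>2$ and let $m\le n/\kappa$. As $n\to\infty$,*
$$\sup\big|E\operatorname{clip}(\widetilde T)-u(\sqrt m\,\mu)\big|\to0.$$
*The supremum is over all tests $\psi$, all $\mu\in\mathbb R^p$, and all mixing matrices and component laws allowed by the conditions.*

*(ii) Let $d=p$ and $\log p/n\to\infty$. Let $m=n/\kappa$ for any fixed $\kappa>0$. In the model (C1)–(C2) with $|\varepsilon_{ij}|\le\sqrt3$ and $K\ge3$, there are hypotheses for which $R_m^*\to0$ and $R_n\to1/2$.*

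**Remark 2.5.** No smoothness, convexity or symmetry of $\psi$ is assumed, and no limiting distribution is needed. The construction does require evaluating $u$ at complex points. We make no claim about the cost of doing so for a general test.

**Remark 2.6.** The constant two is proved optimal when the dimension is unrestricted. When $\log p=o(n)$, we do not determine whether it can be lowered for all tests. Theorem 3.2 lowers it to one for additive statistics.

## 3 High-Dimensional Tests

### 3.1 One-sample problem

By (2.5), minimax separation rates for small error probabilities carry over from the ideal model to arbitrary unknown $\Sigma\preceq I$. Two Gaussian observations are enough. For example, for testing $\mu=0$ against $s$-sparse alternatives with $s<\sqrt p$, the squared separation rate $s\log(1+p/s^2)/n$ of [11] remains valid. Likewise, by (2.3), every functional of $\mu$ can be estimated with no larger mean squared error than in the ideal experiment of size $n/2$.

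To compete with a statistician who knows $\Sigma$, replace (C2) by the following condition.

* **(C4)** $\Sigma$ is invertible. For each fixed $\eta>0$, the first $\lceil\eta n\rceil$ observations give an estimator with $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}\to0$ in probability, uniformly over the model.

No rate of convergence is required. Let $R_m^*(\Sigma)$ be the minimax risk for one observation from $N(\mu,\Sigma/m)$ with $\Sigma$ known.

**Theorem 3.1.** *Suppose that (C1), (C3) and (C4) hold, and fix $\kappa>2$. For any hypotheses $\Theta_0,\Theta_1$, which may depend on $n$, there is one test whose risk at each $\Gamma$ and each set of component laws is at most*
$$R^*_{n/\kappa}(\Sigma)+o(1).$$
*The remainder is uniform over the model and the hypotheses.*

The proof uses a small part of the sample to obtain a matrix $S$ with $P(\Sigma\preceq S)\to1$. It then applies (2.7) to the remaining vectors $S^{-1/2}X_i$.

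The same procedure gives a version of the combination test of [7] in which both components are whitened. Let $\psi$ be Fisher's combination of $|z|^2$ and $\max_jz_j^2$, calibrated to level $\alpha$ under $N(0,I_p)$. By Theorem 2.4, the resulting test has size $\alpha+o(1)$. Conditionally on any $S\succeq\Sigma$, its power is $u(\sqrt m\,S^{-1/2}\mu)+o(1)$, uniformly in $\mu$.

For comparison, [7] requires a matrix $L_1$ error of $o_p(1/\log p)$, a row-sum condition and, for light tails, $\log p=o(n^{1/4})$. Its power analysis concerns local alternatives with a sparse whitened mean. On the other hand, its test does not double the sample size.

For many familiar statistics the doubling can be avoided here too. Call $\psi$ *additive* if
$$\psi(z)=\sum_{j=1}^Ng_j(v_j^\top z),\qquad |v_j|=1,\qquad B:=\sum_{j=1}^N\|g_j\|_\infty<\infty .$$

**Theorem 3.2.** *Suppose that (C1) and (C2) hold with Gaussian $\varepsilon_i$. Fix $\kappa>1$, and let $m=n/\kappa$. If $\psi$ is additive and $B\le e^{o(n)}$, there is a function $T^\circ$ of the data such that, for large $n$ and all $\mu$ and $\Sigma$,*
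$$|ET^\circ-u(\theta)|\le e^{-cn},\qquad \operatorname{sd}(T^\circ)\le\operatorname{sd}\{\psi(\theta+Z)\}+e^{-cn}.$$
*The constant $c>0$ depends only on $\kappa$.*

Consistency arguments based on the mean and variance of such statistics therefore keep their sharp constants. This covers the threshold counts underlying higher criticism [12] when $\log p=o(n)$. The ideal test in Theorem 2.3(ii) is itself based on a threshold count, so the restriction on $B$ cannot be removed.

### 3.2 Two-sample problem

Let $X_{ki}=\mu_k+\Gamma_k\varepsilon_{ki}$, $1\le i\le n_k$, $k=1,2$, be independent samples. Their mixing matrices and component laws may differ. Put $n_0=n_1n_2/(n_1+n_2)$ and $m=n_0/\kappa$.

Take weights $w^{(k)}$ satisfying (2.6) for each sample. Let $\widetilde T_2$ be the average of
$$\operatorname{Re}u\Big\{\sqrt m\Big(\sum_iw^{(1)}_{\pi(i)}X_{1i}-\sum_iw^{(2)}_{\pi'(i)}X_{2i}\Big)\Big\}$$
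over $\min(n_1,n_2)$ independent uniform pairs of permutations $(\pi,\pi')$.

**Theorem 3.3.** *Suppose that each sample satisfies (C1)–(C3), and fix $\kappa>2$. As $\min(n_1,n_2)\to\infty$,*
$$E\operatorname{clip}(\widetilde T_2)-u\{\sqrt m(\mu_1-\mu_2)\}\to0,$$
*uniformly over tests, means, mixing matrices and component laws.*

## 4 Appendix

Let $H_k$ be the monic Hermite polynomials for $N(0,1)$, and let $H_\beta$ be their tensor products for multi-indices $\beta$. Let $G\sim N(0,I_d)$ be independent of $Z$. The first lemma absorbs the unknown parameters into the statistic.

**Lemma 4.1.** *Assume (C2) and fix $\theta$. Define*
$$f(x)=E\psi\{\theta+\Gamma x+(I-\Sigma)^{1/2}Z\}=\sum_\beta c_\beta\frac{H_\beta(x)}{\sqrt{\beta!}},\qquad a_k=\sum_{|\beta|=k}c_\beta^2 .$$
*Then $c_0=u(\theta)$, $\sum_{k\ge1}a_k\le\operatorname{var}\psi(\theta+Z)$, and*
$$F(w):=u(\theta+\Gamma w)=\sum_\beta c_\beta\frac{w^\beta}{\sqrt{\beta!}},\qquad w\in\mathbb C^d.$$

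*Proof.* The vector $\Gamma G+(I-\Sigma)^{1/2}Z$ is standard normal. Thus $f(G)$ is a conditional expectation of a copy of $\psi(\theta+Z)$, which gives the first two claims. For real $w$,
$$F(w)=Ef(w+G)=E\{f(G)e^{w^\top G-w^\top w/2}\}.$$
Both ends of this identity are entire in $w$. The Hermite generating function gives the expansion. ∎

We also use Mehler's formula. For $0\le\rho\le1$,
$$f_\rho(x):=Ef\big(\rho x+\sqrt{1-\rho^2}\,G\big)=\sum_\beta\rho^{|\beta|}c_\beta\frac{H_\beta(x)}{\sqrt{\beta!}}.\tag{4.1}$$
If $\psi$ is a test, then $0\le f_\rho\le1$ and $\sum_\beta c_\beta^2\le1$.

### 4.1 Proof of Theorem 2.2

Put $\rho^2=m/n$. Write $Y_0=\sqrt n\mu+\Gamma G_0$ and $Y_l=\Gamma G_l$, with independent standard normal vectors $G_l$. Then
$$T=E_\omega F(\rho W_\omega),\qquad W_\omega=G_0+\mathrm i\sum_l\omega_lG_l.$$
A Gaussian calculation gives
$$E\exp(s^\top W_\omega+t^\top\overline{W}_{\omega'})=\exp\{(1+\omega^\top\omega')s^\top t\},\qquad E(e^{s^\top W_\omega}\mid G_0)=e^{s^\top G_0-s^\top s/2}.$$
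Comparing coefficients, we obtain
$$E\big(W_\omega^\beta\,\overline W_{\omega'}^{\beta'}\big)=1_{\{\beta=\beta'\}}\,\beta!\,(1+\omega^\top\omega')^{|\beta|},\qquad E(W_\omega^\beta\mid G_0)=H_\beta(G_0).\tag{4.2}$$

The Taylor series of $F(\rho W_\omega)$ therefore converges in $L^2$ whenever $\sum_ka_k(2\rho^2)^k<\infty$. In that case,
$$ET=c_0,\qquad \operatorname{var}T=\sum_{k\ge1}a_k\rho^{2k}b_k,\qquad b_k:=E(1+\omega_1)^k.\tag{4.3}$$
This applies here because $2\rho^2\le1$.

The odd moments of $\omega_1$ vanish. Its even moments of positive order are at most $E\omega_1^2=1/(n-1)$. Expanding the power gives, for $k\ge1$,
$$b_k\le2^{k-1},\qquad b_k-1\le2^{k-1}/(n-1).$$
The first bound proves (2.3).

Now let $\psi$ be a test. By (4.1) and (4.2), $T_0:=E(T\mid G_0)=f_\rho(G_0)$ lies in $[0,1]$. Furthermore,
$$E(T-T_0)^2=\sum_{k\ge1}a_k\rho^{2k}(b_k-1)\le\frac{u(\theta)\{1-u(\theta)\}}{2(n-1)}.$$
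Since $|\operatorname{clip}(T)-T_0|\le|T-T_0|$ and $ET_0=u(\theta)$, this proves (2.4).

Finally, (2.3) gives $ET^2\le E\psi(\theta+Z)^2\le u(\theta)$, and likewise $E(1-T)^2\le1-u(\theta)$. Markov's inequality completes the proof. ∎

### 4.2 Proof of Theorem 2.3

We use a standard reduction. Suppose that two priors on the mean and the nuisance parameters give data distributions within total variation distance $\eta$. Suppose also that an ideal test has average error at most $\eta^2$ under each prior. Set
$$\Theta_0=\{\mu:u(\sqrt m\mu)\le\eta\},\qquad\Theta_1=\{\mu:u(\sqrt m\mu)\ge1-\eta\}.$$
Then $R_m^*\le\eta$. Each prior gives its hypothesis mass at least $1-\eta$. The two average errors of any test of the actual data sum to at least $1-\eta$, so $R_n\ge1/2-3\eta/2$. It suffices to find such priors for arbitrarily small $\eta$.

**(i)** Put $\rho^2=m/n>1/2$. After an orthogonal transformation, the $n$ observations on coordinate $j$ have the density $\phi_{x,s}$ of $N(xe_0,sI_n)$, where $x=\sqrt n\mu_j$ and $s=\Sigma_{jj}$. Write $\phi=\phi_{0,1}$ and $y=(y_0,y')$. For $k\ge1$, define
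$$h(y)=E_\omega(y_0+\mathrm i\,\omega^\top y')^k.$$
By (4.2), $\int h^2\phi=k!\,b_k$.

The polynomial $h$ is real, homogeneous and invariant under orthogonal transformations of $y'$. Hence $h(y)=P(y_0,y^\top y)$ for a real polynomial $P$. Evaluating at the complex point $y=y_0(1,-\mathrm i,0,\dots,0)$ gives
$$P(y_0,0)=b_ky_0^k.\tag{4.4}$$

The vector $v=(1,\mathrm i\omega)$ satisfies $v^\top v=0$, so $\phi(y-tv)=\phi(y)e^{tv^\top y}$. Differentiating $k$ times at $t=0$ and averaging over $\omega$ gives $h(-\nabla)\phi=h\phi$. Also $\partial_x\phi_{x,s}=-\partial_{y_0}\phi_{x,s}$ and $2\partial_s\phi_{x,s}=\Delta\phi_{x,s}$. Therefore
$$P(\partial_x,2\partial_s)\phi_{x,s}\big|_{(x,s)=(0,1)}=h\phi.\tag{4.5}$$

In (4.5), replace $\partial_x$ by a forward difference quotient and $\partial_s$ by a backward one, both with step $\epsilon$. This defines a finitely supported signed measure $\xi$ on $[0,k\epsilon]\times[1-k\epsilon,1]$. By (4.4),
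$$\int d\xi=0,\qquad\int x^k\,d\xi=k!\,b_k.$$
The map $(x,s)\mapsto\phi_{x,s}/\phi$ is smooth into $L^2(\phi)$ near $(0,1)$. We can thus fix $\epsilon\le\delta/k$ so small that
$$\int\frac{(\int\phi_{x,s}\,d\xi)^2}{\phi}\le2k!\,b_k,\qquad EH_k(\rho x+Z_1)^2\le2k!\quad(0\le x\le k\epsilon).$$

For $a>0$, define
$$\Pi_0=\frac12\delta_{(0,1)}+\frac{|\xi|}{2\|\xi\|},\qquad\Pi_1=\Pi_0+\frac{a\,\xi}{\sqrt{p\,k!\,b_k}}.$$
Both are probability measures for large $p$. Use them independently on the $p$ coordinates.

The one-coordinate mixture density under $\Pi_0$ is at least $\phi/2$. The one-coordinate chi-square divergence is therefore at most $4a^2/p$. For the full data it is at most $e^{4a^2}-1$.

In the ideal experiment we observe $z_j=\rho x_j+Z_j$. The statistic $(p\,k!)^{-1/2}\sum_jH_k(z_j)$ has variance at most $2$ under each prior. Since $EH_k(\rho x+Z_1)=(\rho x)^k$, its two means differ by
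$$a\sqrt{\rho^{2k}b_k}.$$
We have $b_k^{1/k}\to\operatorname{ess\,sup}(1+\omega_1)=2$, and so $\rho^{2k}b_k\to\infty$. Choose $a$ small, then $k$ large, then $\epsilon$, and finally $p$. Chebyshev's inequality and the reduction prove (i).

**(ii)** We give the signal coordinates a smaller variance, as in the heteroscedastic mixtures of [4]. By the assumption on $\kappa$, there are $t\in(0,1)$ and $r\in(1/6,1/4)$ with
$$\frac{2\kappa r}{1+t}-\frac{\log(1-t^2)}{2c}<\frac13.\tag{4.6}$$
Define $\mu_*>0$ by $m\mu_*^2=2r\log p$. Let $\Theta_1$ consist of the vectors having between $p^{1/3}/2$ and $2p^{1/3}$ entries equal to $\mu_*$, with all other entries zero.

In the ideal experiment, count the coordinates exceeding $2\sqrt{2r\log p}$. The null mean of this count is $M_0=p^{1-4r+o(1)}$. On $\Theta_1$ the mean increases by $M_1=p^{1/3-r+o(1)}$. The variances are at most the means, and $M_1^2/(M_0+M_1)\to\infty$. Hence $R_m^*\to0$.

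For the actual data, take $\Sigma=I$ under the null. Under the alternative, give each coordinate independently mean $\mu_*$ and variance $1-t$ with probability $p^{-2/3}$. Otherwise give it mean zero and variance one. This prior puts mass $1-o(1)$ on $\Theta_1$. Since
$$\int\phi_{x,1-t}^2/\phi=(1-t^2)^{-n/2}e^{x^2/(1+t)},$$
the sum of the one-coordinate chi-square divergences is at most
$$p^{-1/3}(1-t^2)^{-n/2}p^{2\kappa r/(1+t)}.$$
This tends to zero by (4.6). Hence $R_n\to1/2$. ∎

### 4.3 Proof of Theorem 2.4

The construction of the weights adapts a classical observation: the reciprocal zeros of a truncated exponential series have many vanishing power sums.

**Lemma 4.2.** *For each $\kappa'>2$ there are $c_0,C_0>0$ such that (2.6) has a solution for all large $n$.*

*Proof.* Let $0<c_0\le1/16$. Choose $r\in\{\lceil c_0n\rceil,\lceil c_0n\rceil+1\}$ so that $N=n-r$ is even. Put
$$s_j=\operatorname{Re}(1+\mathrm i)^j,\qquad g(t)=\sum_{j\ge3}s_jt^j/j,\qquad t_0=(c_0/4)^{1/3}.$$
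Then $s_1=1$ and $s_2=0$. For $|t|\le t_0$ we have $|g(t)|\le2|t|^3$, and hence $|Ng(t)|\le r/2$.

Let $P$ be the Taylor polynomial of order $r$ of $e^{Ng}$. For $|t|\le t_0/e$, Cauchy's estimates give
$$|e^{Ng(t)}-P(t)|\le e^{r/2}\sum_{k>r}e^{-k}<e^{-r/2}\le|e^{Ng(t)}|.$$
Thus $P$ has no zero in this disc, and $P(t)=\prod_{i=1}^r(1-v_it)$ with $|v_i|\le e/t_0$. Some $v_i$ may be zero.

Since $\log P=Ng+O(t^{r+1})$, we obtain
$$\sum_iv_i=\sum_iv_i^2=0,\qquad\sum_iv_i^j=-Ns_j\quad(3\le j\le r).$$
Take as weights the numbers $v_i/N$ together with $N/2$ copies each of $(1+\mathrm i)/N$ and $(1-\mathrm i)/N$. The identities and the maximum bound in (2.6) follow. Finally,
$$\limsup_n\,n\sum_i|w_i|^2\le\frac{2+e^24^{2/3}c_0^{1/3}}{(1-c_0)^2},$$
which is less than $\kappa'$ for small $c_0$. ∎

**Reduction of the tail conditions.** We claim that it suffices to treat $m\le(1+o(1))n/\kappa$ under the following assumption. There are integers $D=o(n)$ with $\log(nd)=o(D)$ such that, for every fixed $C$,
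$$\log Ee^{t\varepsilon_{1j}}\le(1+o(1))\,t^2/2\qquad\text{uniformly in $j$ and }|t|\le C\sqrt{D/n}.\tag{4.7}$$
Under (C3)(i), Taylor's formula gives (4.7) for any such $D$.

Under (C3)(ii), take $\ell=n^{1/2-a}$, with $a>0$ so small that $nd\ell^{-q}\to0$. Condition on the event $\max_{i,j}|\varepsilon_{ij}|\le\ell$, whose probability tends to one. The variables remain independent, and identically distributed in $i$. Their variances are $1+o(1)$ uniformly, and their mean vector $\nu$ satisfies
$$n|\nu|^2=O(nd\ell^{2-2q})=o(1).$$
Absorb $\Gamma\nu$ into $\mu$. This changes $u(\sqrt m\mu)$ by $o(1)$, since a power function is 1-Lipschitz.

Next standardize the variables and absorb their standard deviations into $\Gamma$. Condition (C2) is restored by multiplying $m$ by $1+o(1)$ and rescaling $\Gamma$ and $\mu$ reciprocally, which leaves (2.7) unchanged. The new variables are $O(\ell)$ and have bounded fourth moments. They satisfy (4.7) with $D=\lceil\log^2n\rceil$. This proves the claim.

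Fix $\kappa'/\kappa<\lambda<\tau<1$, and put
$$\zeta=\sqrt m\sum_iw_i\varepsilon_i\in\mathbb C^d,\qquad\mathcal E=\{\max_j|\zeta_j|^2\le\lambda D\}.$$
The next lemma is the key step. It shows that the Gaussian second-moment bound survives with an error per coordinate that is exponentially small in $D$.

**Lemma 4.3.** *We have $nP(\mathcal E^c)\to0$. Uniformly over entire functions $\Psi(w)=\sum_\beta\psi_\beta w^\beta/\sqrt{\beta!}$,*
$$E\{|\Psi(\zeta)|^21_{\mathcal E}\}\le(1+o(1))\sum_\beta\tau^{|\beta|}|\psi_\beta|^2.\tag{4.8}$$
*For polynomials of any fixed degree, (4.8) also holds without the indicator.*

*Proof.* Fix a coordinate $j$, and write $\chi=\zeta_j$ and $A=\{|\chi|^2\le\lambda D\}$. The cumulant of order $a$ of $\chi$ is $m^{a/2}\sum_iw_i^a$ times that of $\varepsilon_{1j}$. By (2.6) and $E\varepsilon_{1j}=0$,
$$E\chi^a=0\qquad(1\le a\le D).\tag{4.9}$$

For complex $s$ with $|s|^2\le D/\lambda$, the real numbers $\sqrt m(sw_i+\bar s\bar w_i)$ are $O(\sqrt{D/n})$. By (4.7) and $\sum_iw_i^2=0$, for large $n$,
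$$Ee^{s\chi+\bar s\bar\chi}\le e^{\lambda|s|^2}.$$
Averaging over the argument of $s$ gives $\sum_a|s|^{2a}E|\chi|^{2a}/(a!)^2\le e^{\lambda|s|^2}$. Take $|s|^2=a/\lambda$ and use $a!\le e\sqrt a\,(a/e)^a$. We obtain
$$E|\chi|^{2a}\le e\sqrt a\;a!\,\lambda^a\qquad(1\le a\le D).\tag{4.10}$$
The case $a=D$ gives $P(A^c)\le e^2De^{-D}$, and hence $nP(\mathcal E^c)\to0$. Since $D!\,D^{a-D}\le a!$ for $a>D$, the bound (4.10) holds for every $a\ge1$ once $1_A$ is inserted on the left.

Consider the Gram matrix
$$M_{ab}=\frac{E(\chi^a\bar\chi^b1_A)}{\sqrt{a!\,b!\,\tau^{a+b}}},\qquad a,b\ge0.$$
We have $M_{00}\le1$ and $M_{aa}\le e\sqrt a(\lambda/\tau)^a$ for $a\ge1$. Let $M'$ be the block with $a,b\ge1$, and let $g=(M_{a0})_{a\ge1}$.

We first show that $\|M'\|_{\rm op}\le1-c_1$ for some fixed $c_1>0$ and all large $n$, uniformly over the admissible laws. Along any sequence of such laws, pass to a subsequence on which $E|\chi|^2\to\lambda_0\le\lambda$. Since $E\chi^2=0$, Lyapunov's theorem shows that $\chi$ converges to a circular complex Gaussian variable of variance $\lambda_0$. By (4.10), its mixed moments converge too. Thus
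$$M_{ab}\to1_{\{a=b\}}(\lambda_0/\tau)^a.$$
The bound $|M_{ab}|^2\le M_{aa}M_{bb}$ supplies a summable majorant, so the convergence holds in Hilbert–Schmidt norm. It follows that $\limsup\|M'\|_{\rm op}\le\lambda/\tau<1$.

Next consider $g$. For $1\le a\le D$, (4.9) gives $E(\chi^a1_A)=-E(\chi^a1_{A^c})$. By Cauchy–Schwarz,
$$|g_a|^2\le P(A^c)\,e\sqrt a(\lambda/\tau)^a.$$
For $a>D$ we have $|g_a|^2\le M_{aa}$. Hence $|g|^2\le Ce^{-cD}$ for fixed $C,c>0$.

For a vector $(x_0,x')$, the quadratic form of $M$ is therefore at most
$$|x_0|^2+2|g||x_0||x'|+(1-c_1)|x'|^2\le(1+|g|^2/c_1)|x_0|^2+|x'|^2 .$$
So $\|M\|_{\rm op}\le1+C'e^{-cD}$.

The coordinates of $\zeta$ are independent. The Gram matrix in $d$ variables is thus a tensor product, with norm at most $(1+C'e^{-cD})^d=1+o(1)$. This proves (4.8) for polynomials, and Fatou's lemma extends it to entire functions.

For the last assertion, omit $1_A$ and restrict $a,b$ to a fixed finite range. Then $g=0$ by (4.9), and the same argument gives $\|M\|_{\rm op}\le1$. ∎

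We also need the invariance principle of Mossel, O'Donnell and Oleszkiewicz [20, Theorem 2.1]. Let $Q$ be a multilinear polynomial of degree at most $k$ in independent standardized variables, whose third absolute moments are at most $K'$. Suppose that, for each variable, the squared coefficients of the monomials containing it sum to at most $\iota\operatorname{var}Q$, with $\iota\le1$. Then replacing the variables by standard normal ones changes the distribution function of $Q$ by at most $C(k,K')\iota^{1/(8k)}$.

**Proof of Theorem 2.4(i).** By Lemma 4.1 and $\sum_iw_i=1$,
$$\widetilde T=\frac1n\sum_{l=1}^n\operatorname{Re}F(\zeta^{(l)}),\qquad\zeta^{(l)}=\sqrt m\sum_iw_{\pi_l(i)}\varepsilon_i.$$
Each $\zeta^{(l)}$ has the law of $\zeta$.

Fix $k$, and let $F_{\le k}$ be the Taylor polynomial of $F$ of degree $k$. Let $Q$ be the average of $F_{\le k}(\sqrt m\sum_iw_{\pi(i)}\varepsilon_i)$ over all permutations $\pi$. Given the data, the variables $F_{\le k}(\zeta^{(l)})$ are i.i.d. with mean $Q$. By the last assertion of Lemma 4.3, their average differs from $Q$ by $O(n^{-1/2})$ in $L^2$.

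With probability $1-o(1)$, the event $\mathcal E$ holds for all $n$ vectors $\zeta^{(l)}$. Applying (4.8) to $F-F_{\le k}$ gives
$$\big|E\operatorname{clip}(\widetilde T)-E\operatorname{clip}(\operatorname{Re}Q)\big|\le\tau^{k/2}+o(1).\tag{4.11}$$

We now identify $Q$. Write $F_{\le k}(w)=\sum_{j\le k}\langle A_j,w^{\otimes j}\rangle$ with real symmetric tensors $A_j$, so that $j!\,\|A_j\|^2=a_j$. With $(n)_j=n!/(n-j)!$, we claim that
$$Q=\sum_{j=0}^k\frac{m^{j/2}}{(n)_j}\sum_{i_1,\dots,i_j\ \rm distinct}\langle A_j,\varepsilon_{i_1}\otimes\dots\otimes\varepsilon_{i_j}\rangle.\tag{4.12}$$
Evaluate both sides at an i.i.d. sample $x_1,\dots,x_n$ from any finitely supported law. By (2.6), all joint cumulants of orders $2,\dots,k$ of $\sum_iw_ix_i$ vanish. Both sides therefore have expectation $F_{\le k}(\sqrt m\,Ex_1)$. They are symmetric in the sample, so they coincide by the uniqueness of symmetric unbiased estimators [15].

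Thus $Q$ is real and multilinear in the $\varepsilon_{ij}$. Its symmetry in $i$ allows $\iota=k/n$ in the invariance principle. Consequently,
$$E\operatorname{clip}(Q)=E\operatorname{clip}(Q^g)+o(1),$$
where $Q^g$ is (4.12) evaluated at independent standard normal vectors $G_1,\dots,G_n$.

Put $\rho^2=m/n$ and $G_0=n^{-1/2}\sum_iG_i$. By completeness of the mean in the Gaussian location model, $E(Q^g\mid G_0)$ is the part of degree at most $k$ of $f_\rho(G_0)$. Indeed, under a shift by $x$, both have expectation $F_{\le k}(\sqrt m\,x)$. Hence
$$E\{Q^g-E(Q^g\mid G_0)\}^2=\sum_{j=1}^ka_jm^j\Big\{\frac1{(n)_j}-\frac1{n^j}\Big\}=o(1).$$
The omitted part of $f_\rho(G_0)$ has $L^2$ norm at most $\rho^k\le2^{-k/2}$. Since $f_\rho(G_0)$ lies in $[0,1]$ and has mean $u(\theta)$,
$$|E\operatorname{clip}(Q^g)-u(\theta)|\le2^{-k/2}+o(1).$$
All the remainders are uniform in the test and the parameters. Combine this bound with (4.11), let $n\to\infty$, and then let $k\to\infty$. ∎

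**Proof of Theorem 2.4(ii).** We use moment matching, as in [6]. Let the $X_{ij}\in\{-1,1\}$ be independent with means $\mu_j\in[-1/2,1/2]$. Conditions (C1) and (C2) hold, with $|\varepsilon_{ij}|\le\sqrt3$.

Put $k=n+1$. The best uniform approximation of $x^k$ on $[-1/2,1/2]$ by polynomials of degree $n$ has error $2^{1-2k}$. By duality, there are two probability measures on this interval whose first $n$ moments agree and whose $k$th moments differ by $4^{1-k}$. Use them as i.i.d. priors for the $\mu_j$. The two data distributions are identical, because the likelihood of each coordinate is a polynomial of degree $n$ in $\mu_j$.

In the ideal experiment, the two means of $p^{-1}\sum_jH_k(z_j)$ differ by $m^{k/2}4^{1-k}$. Moreover,
$$EH_k(x+Z_1)^2=\sum_{j=0}^k\binom kj^2j!\,x^{2(k-j)}\le(k+x^2)^k,$$
so both variances are at most $(k+m)^k/p$. The ratio of the squared mean difference to this bound is at least
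$$p\Big\{\frac m{16(k+m)}\Big\}^k\to\infty.$$
The reduction in Section 4.2 completes the proof. ∎

### 4.4 Proofs of Theorems 3.1, 3.2 and 3.3

**Proof of Theorem 3.1.** Choose $\eta>0$ so small that $\kappa(1-2\eta)/(1+3\eta)>2$. Use the first $\lceil\eta n\rceil$ observations to form $(1+\eta)\hat\Sigma$, and approximate it by a positive definite matrix $S$ with rational entries. By (C4), this can be done so that
$$\Sigma\preceq S\preceq(1+3\eta)\Sigma$$
with probability tending to one uniformly.

Put $m'=(1+3\eta)n/\kappa$. For each of the countably many values of $S$, choose a test whose risk is within $1/n$ of $R_{m'}^*(S)$. On the displayed event, $S/m'\preceq\Sigma/(n/\kappa)$. Adding independent Gaussian noise then shows that $R_{m'}^*(S)\le R^*_{n/\kappa}(\Sigma)$.

On the same event, the remaining vectors $S^{-1/2}X_i$ satisfy (C1)–(C3) conditionally on $S$. There are at least $(1-2\eta)n$ of them. Theorem 2.4(i) reproduces the power function of the chosen test, with an error that is uniform in that choice. ∎

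**Proof of Theorem 3.2.** Put $\rho^2=1/\kappa$. Fix $\epsilon\in(0,1)$ with $t_0=\rho^2(1+\epsilon)<1$, and set $L^2=\epsilon^2n/32$.

Let $V$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $V_L(x)=LV(Lx)$. Define $\psi^\circ$ by replacing each $g_j$ with $g_j*V_L$. Let $u^\circ$, $f^\circ$, $a_k^\circ$ and $T^\circ$ be the objects associated with $\psi^\circ$ by (2.1), Lemma 4.1 and (2.2).

Let $\varphi_s$ be the $N(0,s)$ density. The Fourier transform of $\varphi_s-\varphi_s*V_L$ vanishes on $[-L,L]$. The inequality $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$ therefore gives
$$\|\varphi_s-\varphi_s*V_L\|_1\le C_se^{-sL^2/4}.$$
The Gaussian noise averaged out in $f_{\sqrt{t_0}}$ has covariance $I-t_0\Sigma\succeq(1-t_0)I$. Hence, on real arguments,
$$\|u^\circ-u\|_\infty+\|f^\circ_{\sqrt{t_0}}-f_{\sqrt{t_0}}\|_\infty\le CBe^{-(1-t_0)L^2/4}.\tag{4.13}$$

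The function $g_j*V_L*\varphi_1$ is bounded by $C\|g_j\|_\infty$ and has spectrum in $[-2L,2L]$. By the Paley–Wiener bound, its modulus at $x+\mathrm iy$ is at most $C\|g_j\|_\infty e^{2L|y|}$.

Set $A(t)=\sum_{k\ge1}a_k^\circ t^k$. The imaginary part of $v_j^\top\rho\Gamma W_\omega$ is centered normal with variance at most one. Parseval's identity in polar coordinates and Minkowski's inequality give
$$A(2\rho^2)\le E|u^\circ(\theta+\rho\Gamma W_\omega)|^2\le CB^2e^{8L^2}.$$
So (4.3) applies, and $ET^\circ=u^\circ(\theta)$. Using the spherical cap bound $P(\omega_1>\epsilon)\le e^{-(n-1)\epsilon^2/2}$, we obtain
$$\operatorname{var}T^\circ=EA\{\rho^2(1+\omega_1)\}\le A(t_0)+CB^2e^{-\epsilon^2n/4}.$$
Finally, $A(t_0)=\operatorname{var}f^\circ_{\sqrt{t_0}}(G)$, while $\operatorname{var}f_{\sqrt{t_0}}(G)\le\operatorname{var}\psi(\theta+Z)$. The theorem follows from (4.13) and $B\le e^{o(n)}$. ∎

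**Proof of Theorem 3.3.** Put $s_k^2=n_0/n_k$, so that $s_1^2+s_2^2=1$. The block matrix $\Gamma=(s_1\Gamma_1,-s_2\Gamma_2)$ satisfies (C2). The argument of $u$ is $\sqrt m(\mu_1-\mu_2)+\Gamma\zeta$, where $\zeta$ stacks the two vectors $\sqrt{n_k/\kappa}\sum_iw^{(k)}_i\varepsilon_{ki}$, with the weights permuted.

The tail reduction and the one-coordinate bounds of Lemma 4.3 apply within each block. The blocks are independent, so (4.8) and (4.11) hold for the stacked vector. Averaging over both permutations turns (4.12) into the corresponding two-sample U-statistic.

The invariance principle applies with $\iota=k/\min(n_1,n_2)$. In the final Gaussian step, the ratio $n^j/(n)_j$ is replaced by $n_1^{j_1}n_2^{j_2}/\{(n_1)_{j_1}(n_2)_{j_2}\}$ for terms of bidegree $(j_1,j_2)$. This ratio tends to one for $j_1+j_2\le k$. The rest of the proof of Theorem 2.4(i) is unchanged. ∎
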